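# Approximate Steady-State Synthesis for Swarms in Colored Strongly Connected MDPs: From P to PSPACE at Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiagent steady-state synthesis, $k$ agents move independently in a Markov decision process (MDP) with colored vertices, and each color must be occupied with a prescribed long-run frequency. Jonáš, Kučera, Kůr, and Mačák proved that the exact problem is hard and proposed a heuristic with no performance guarantee.

We determine the complexity of all constant-factor relaxations of this problem for strongly connected MDPs, with $k$ given in unary. Every ratio below $1-1/e$ is attained in polynomial time by full memoryless strategies. For every ratio strictly between $1-1/e$ and $1$, the gap problem is PSPACE-complete, and it is NP-complete in the absence of stochastic vertices. If the solution may use $bk$ agents for a fixed integer $b$, the threshold moves to $1-e^{-b}$. For aperiodic MDPs and required frequencies bounded away from $1$, we also find the approximation threshold for minimizing the number of agents. The lower bounds use colors shared by several vertices.

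## 1 Introduction

Steady-state synthesis asks for a way of controlling an MDP so that given parts of it are visited with given long-run frequencies. For one agent, linear programming solves the problem [Brázdil et al., 2014].

Jonáš et al. [2025] introduced the version with $k$ *autonomous* agents, who neither communicate nor observe one another. Simultaneous visits to a color count only once, so the agents benefit from taking turns. That work shows that memory makes the agents strictly more powerful, and that the exact problem is NP-hard or PSPACE-hard, depending on the variant. It also gives an efficient but incomplete algorithm for full memoryless profiles, evaluated by the number of agents it needs. This leaves open how much an efficient algorithm can guarantee, and how hard it is to get more.

**Our contribution.** We answer both questions for strongly connected MDPs, with the number of agents part of the input. An algorithm has *ratio* $r$ if it meets the objective scaled by $r$ whenever the original objective can be met by arbitrary strategies.

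***I. Fundamental limits of approximation.***

*I(a). Every constant ratio in $(1-1/e,1)$ gives a PSPACE-complete problem.* It is PSPACE-hard to distinguish two situations. In the first, $k$ autonomous agents can keep all relevant colors occupied almost all the time. In the second, even centrally coordinated agents leave some relevant color unoccupied for almost a $1/e$ fraction of the time. This holds already for aperiodic MDPs.

*I(b). On strongly connected graphs, the same problem is NP-complete.* Thus, unless NP = PSPACE, stochastic vertices are essential for I(a).

*I(c). Additional agents move the threshold but do not remove it.* For every integer $b\ge1$, if $bk$ agents are compared with the optimum for $k$ agents, then I(a) and I(b) hold with $1-e^{-b}$ in place of $1-1/e$.

Two obstacles stand in the way of I(a). First, a constant loss of frequency lets the agents misbehave for a constant fraction of the time, which defeats a step-by-step simulation of a long computation. Second, an autonomous agent cannot react to random events seen by another agent, so the agents cannot directly play a game against chance.

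We overcome both by assigning the moves of such a game to *different time scales*. A chance move becomes a signal that the agents control, but which the MDP forces to be nearly unbiased given all slower signals. Each agent holds private copies of a few signals. A direct product test that respects the order of the moves converts even slight agreement among these copies into a strategy for the game.

***II. Efficient synthesis algorithm.*** For every $r<1-e^{-b}$, we compute in polynomial time a full memoryless profile for $bk$ agents with ratio $r$. The guarantee holds even against $k$ coordinated agents.

For aperiodic MDPs and required frequencies at most $\theta<1$, the approximation threshold for the *number* of agents is $\frac1\theta\ln\frac1{1-\theta}$, up to rounding. On aperiodic MDPs, both thresholds are reached by letting all agents share one strategy. Hence the baseline of Jonáš et al. [2025], which their heuristic outperforms on random instances, is optimal there in the worst case unless P = PSPACE.

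**Related work.** The PSPACE lower bound of Jonáš et al. [2025] asks for frequencies exactly equal to $1$ and gives no constant gap. Jonáš et al. [2026] study autonomous agents with a shortest-path objective and prove NP-hardness. Finite-horizon decentralized control with independent transitions is classified by Goldman and Zilberstein [2004]. Chatterjee et al. [2024] approximate long-run averages in ergodic unobservable MDPs using blocks of bounded length, and our PSPACE upper bound is similar in spirit.

The constant $1-1/e$ is the NP-hardness threshold for maximum coverage [Feige, 1998], and our colors are built from Feige's partition systems. Ben-Ameur et al. [2026] prove NP-hardness at this ratio for a related multi-robot monitoring problem. Obtaining $1-1/e$ from a linear program by independent choices is standard [Goemans and Williamson, 1994]. The additional work in our algorithm concerns periodic MDPs.

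Our reduction starts from the random debate systems of Condon et al. [1997]. These were also used by Papadimitriou et al. [2021] to show PSPACE-hardness of approximating online matching within some constant. Our test follows the two-prover games of Feige and Kilian [2000] and the direct product test of Dinur and Goldenberg [2008]. We need a decoder that fixes each variable without looking at later ones, so we analyze the test from scratch.

## 2 The Model

We use the model of Jonáš et al. [2025] and write $[n]=\{1,\dots,n\}$.

**Markov decision processes (MDPs).** An MDP $D=(V,E,p)$ is a finite directed graph in which every vertex has a successor and is either *non-deterministic* or *stochastic*. A stochastic vertex $v$ carries a distribution $p(v)$ whose support is the set of its successors. We call $D$ a *graph* if it has no stochastic vertices.

Throughout the paper, $D$ is strongly connected. Its *period* $d$ is the greatest common divisor of its cycle lengths, and $D$ is *aperiodic* if $d=1$. The vertices split into *cyclic classes* $V_j$, $j\in\mathbb Z_d$, such that every edge leads from some $V_j$ to $V_{j+1}$.

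**Strategies.** A strategy fixes an initial vertex and selects, possibly at random, the successors of non-deterministic vertices. The selection may depend on the whole history (HR), on the current vertex and a finite memory (FR), or on the current vertex alone (MR). An MR strategy is *full* if every edge has positive probability. The *uniform* strategy selects all successors with equal probability.

**Strategy profiles.** A *profile* for $k$ agents is a tuple of $k$ strategies, executed independently and synchronously from time $0$. For comparison, a *coordinated controller* fixes the initial vertices, sees the joint history, and makes the choices for all agents. Every profile is a special case of a coordinated controller.

**Steady-state objectives.** Let $\mathit{Col}:V\to\gamma$ be a coloring. A color is *occupied* at time $t$ if some agent is then at a vertex of that color. A profile or controller *achieves* $\mu:\gamma\to[0,1]$ if, almost surely, every color $c$ is occupied with limit frequency $\mu(c)$. By bounded convergence, this implies
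$$\mu(c)=\lim_{t\to\infty}\frac1t\sum_{s<t}\mathbb P[c\text{ is occupied at time }s].\tag{1}$$
It *satisfies* an objective $\mathit{Obj}:\gamma\to[0,1]$ if it achieves some $\mu\ge\mathit{Obj}$.

**Approximate synthesis.** An instance consists of $D$, $\mathit{Col}$, $\mathit{Obj}$, and $k$. Probabilities and objectives are rationals written in binary, and $k$ is written in unary. For an integer $b\ge1$ and a rational $r\in(0,1)$, the promise problem $\mathrm{Gap}(b,r)$ is to distinguish the following cases.

- **Yes:** some HR profile for $k$ agents satisfies $\mathit{Obj}$.
- **No:** no HR profile for $bk$ agents satisfies $r\cdot\mathit{Obj}$.

## 3 Fundamental Properties of Approximate Steady-State Synthesis

Our main result classifies $\mathrm{Gap}(b,r)$. Since $1-e^{-b}$ is irrational, it covers every choice of the parameters.

**Theorem 1.** *Fix an integer $b\ge1$ and a rational $r\in(0,1)$. For strongly connected MDPs with arbitrary colorings, the following holds.*

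*(a) If $r<1-e^{-b}$, then $\mathrm{Gap}(b,r)$ is solvable in polynomial time.*

*(b) If $r>1-e^{-b}$, then $\mathrm{Gap}(b,r)$ is PSPACE-complete.*

*(c) If $r>1-e^{-b}$, then $\mathrm{Gap}(b,r)$ restricted to graphs is NP-complete.*

*Both lower bounds hold for aperiodic instances.*

Part (a) is proved in Section 4. Parts (b) and (c) follow from the next two theorems, whose proofs are in the Appendix.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ be rational and let $\mathcal L\in\mathrm{PSPACE}$. From a word $z$, one can compute in polynomial time a strongly connected aperiodic MDP with colors $0,1,\dots,L$ and a unary number $k\ge1/\varepsilon$ with the following properties.*

*(a) If $z\in\mathcal L$, then for every $k'\le k$, some FR profile for $k'$ agents achieves a vector $\mu$ with $\mu(c)\ge k'/k-\varepsilon$ for all $c\ne0$.*

*(b) If $z\notin\mathcal L$, then for every $k'$, every vector $\mu$ achieved by a coordinated controller for $k'$ agents has $\mu(c)\le1-e^{-k'/k}+\varepsilon$ for some $c\ne0$.*

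*If $\mathcal L\in\mathrm{NP}$, the MDP can be taken to be a graph.*

To obtain the lower bounds of Theorem 1, choose $\varepsilon$ with $r(1-\varepsilon)>1-e^{-b}+\varepsilon$. Then put $\mathit{Obj}(0)=0$ and $\mathit{Obj}(c)=1-\varepsilon$ for $c\neq0$.

We briefly sketch the construction. We start from a game in which Boolean variables $1,\dots,n$ are set in this order, some by a player and some by chance. An agent is responsible for a tuple of constraints and has a register for each of their variables. A register for variable $y$ can change only with probability $\rho_y$ per round, where $\rho_1\ll\dots\ll\rho_n$. These probabilities can be exponentially small, but have polynomial bit length.

A register for a chance variable also has a bounded counter whose drift is proportional to the register's value. Since the counter is bounded, the value must average to nearly zero while the slower registers stand still.

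If the player can always win, the agents use their clocks to enumerate all plays of a winning strategy. Their registers then mostly agree, which lets them divide the colors among themselves. If the player's expected payoff is small, agents whose registers satisfy their constraints rarely agree. They then cover the colors essentially no better than independent random choices would.

**Theorem 3.** *For all $b\ge1$ and $r\in(0,1)$, the problem $\mathrm{Gap}(b,r)$ is in PSPACE for strongly connected MDPs, and in NP for strongly connected graphs.*

## 4 Steady-State Synthesis Algorithm

**Flows.** A *flow* is a vector $x\in\mathbb R^E_{\ge0}$ with total sum $1$ such that, writing $x(v)=\sum_u x_{v,u}$,

- $\sum_u x_{u,v}=x(v)$ for every vertex $v$;
- $x_{v,u}=p(v)(u)\,x(v)$ for every stochastic $v$.

Every cyclic class has mass $1/d$ under a flow. For a color $c$ and $j\in\mathbb Z_d$, put
$$x(c)=\sum_{\mathit{Col}(v)=c}x(v),\qquad x(c,j)=d\sum_{v\in V_j,\ \mathit{Col}(v)=c}x(v)\ \in[0,1].$$

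A positive flow defines a full MR strategy with edge probabilities $x_{v,u}/x(v)$ and invariant distribution $x(\cdot)$. Suppose that agent $i$ uses the positive flow $x^i$ and starts in $V_{s_i}$. By equation (2) of Jonáš et al. [2025], the profile achieves
$$\mu(c)=\frac1d\sum_{j\in\mathbb Z_d}\Big(1-\prod_i\big(1-x^i(c,j+s_i)\big)\Big).\tag{2}$$

Any flow $x$ can be made positive by replacing it with $(1-\delta)x+\delta x^{\rm u}$, where $x^{\rm u}$ is the flow of the uniform strategy. We call this *$\delta$-mixing*. It preserves at least a $1-\delta$ fraction of the right-hand side of (2), because $1-\prod_i(1-a_i)$ is monotone and equals $\sum_i a_i\prod_{l<i}(1-a_l)$.

**Lemma 4.** *If a coordinated controller for $k$ agents starting in $V_{s_1},\dots,V_{s_k}$ satisfies $\mathit{Obj}$, then there are flows $x^1,\dots,x^k$ such that, for all $c$,*
$$\mathit{Obj}(c)\le\frac1d\sum_{j\in\mathbb Z_d}\min\Big\{1,\sum_{i=1}^k x^i(c,j+s_i)\Big\}.\tag{3}$$
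*In particular, some flow $x$ has $x(c)\ge\mathit{Obj}(c)/k$ for all $c$.*

*Proof.* Take a sequence of horizons along which the expected edge frequencies of every agent $i$ converge. The limits $x^i$ are flows. Agent $i$ is in $V_{j+s_i}$ exactly at the times $t\equiv j\pmod d$. Hence $x^i(c,j+s_i)$ is the limit average, over these times, of the probability that the agent occupies $c$. The union bound and (1) give (3). For the last claim, average the flows. ∎

**The Algorithm.**

**Theorem 5.** *Fix an integer $b\ge1$ and a positive rational $r<1-e^{-b}$. Given an instance with a strongly connected MDP, a deterministic polynomial-time algorithm either returns a full MR profile for $bk$ agents satisfying $r\cdot\mathit{Obj}$, or correctly reports that no coordinated controller for $k$ agents satisfies $\mathit{Obj}$.*

*Proof.* Fix a small rational $\delta>0$ with $(1-\delta)(1-e^{-b}-\delta)\ge r$. By $\delta$-mixing, it suffices to find $bk$ flows and initial classes for which the right-hand side of (2) is at least $(1-e^{-b}-\delta)\mathit{Obj}(c)$.

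*Case 1: $k\le(2b/\delta)^4$.* For each of the polynomially many tuples $(s_1,\dots,s_k)$, condition (3) is a linear program. If none is feasible, report failure. Otherwise, take a solution and assign each pair $(x^i,s_i)$ to $b$ agents. This suffices because
$$1-\prod_i(1-a_i)^b\ \ge\ 1-e^{-b\sum_i a_i}\ \ge\ (1-e^{-b})\min\Big\{1,\sum_i a_i\Big\}.$$

*Case 2: $k>(2b/\delta)^4$.* Write $\lambda_c=\mathit{Obj}(c)$ and ignore the colors with $\lambda_c=0$. Find a flow $x$ with $x(c)\ge\lambda_c/k$ for all $c$, or report failure if there is none. Note that $\sum_c\lambda_c^2\le\sum_c\lambda_c\le k$. All agents use $x$, and we choose their initial classes one at a time.

Put $f_c(j)=x(c,j)\lambda_c/(k\,x(c))$. This function is at most $x(c,j)$ and has mean $\lambda_c/k$. Define
$$G_c^i=\frac1{\lambda_cd}\sum_j\Big(1-\prod_{l\le i}\big(1-f_c(j+s_l)\big)\Big),\qquad \bar G_c^i=\frac{1-(1-\lambda_c/k)^i}{\lambda_c},$$
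$$U_c^i=k\,(G_c^i-\bar G_c^i),\qquad \Psi_i=\sum_c(U_c^i)^4.$$
For $i=1,\dots,bk$, the algorithm picks the class $s_i$ minimizing $\Psi_i$. All numbers involved have polynomial bit length.

To bound $\Psi_i$, fix $s_1,\dots,s_{i-1}$ and let $s_i$ be uniformly random. The increment $Y_c=k(G^i_c-G^{i-1}_c)$ lies in $[0,1]$ and has mean $1-\lambda_cG_c^{i-1}$. The earlier increments also lie in $[0,1]$, so $G_c^{i-1}\le b$. Hence $Z_c=Y_c-\mathbb EY_c$ satisfies
$$|Z_c|\le1,\qquad \mathbb EZ_c^2\le\mathbb E[1-Y_c]\le b\lambda_c,\qquad U^i_c=(1-\lambda_c/k)\,U_c^{i-1}+Z_c.$$
Writing $U=U_c^{i-1}$ and expanding the fourth power, we get
$$\mathbb E(U_c^i)^4\le U^4+(6U^2+4|U|+1)\,b\lambda_c\le U^4+(8U^2+3)\,b\lambda_c.$$
Summing over $c$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\Psi_i\le\Psi_{i-1}+8b\sqrt{k\Psi_{i-1}}+3bk\le\big(\sqrt{\Psi_{i-1}}+4b\sqrt k\big)^2.$$
The minimizing choice of $s_i$ obeys the same bound. Thus $\sqrt{\Psi_{bk}}\le4b^2k^{3/2}$, and so $|U_c^{bk}|\le2bk^{3/4}$ for every $c$. Finally,
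$$G_c^{bk}\ \ge\ \frac{1-e^{-b\lambda_c}}{\lambda_c}-2bk^{-1/4}\ \ge\ 1-e^{-b}-\delta,$$
and the right-hand side of (2) is at least $\lambda_cG_c^{bk}$. ∎

**Minimizing the Number of Agents.** Assume that every color occurs in $D$ and that $\mathit{Obj}\ne0$. Let $k^*$ be the least number of agents for which some HR profile satisfies $\mathit{Obj}$.

**Corollary 6.** *Fix rationals $\theta\in(0,1)$ and $\beta\ge1$, and put $\beta_\theta=\frac1\theta\ln\frac1{1-\theta}$. Consider strongly connected aperiodic MDPs and objectives with all entries at most $\theta$.*

*(a) If $\beta>\beta_\theta$, one can compute in polynomial time a full MR strategy and a number $K\le\lceil\beta k^*\rceil$ such that $K$ agents sharing this strategy satisfy $\mathit{Obj}$.*

*(b) If $\beta<\beta_\theta$, computing a number between $k^*$ and $\lceil\beta k^*\rceil$ is PSPACE-hard.*

*Proof.* (a) Maximize $a$ over flows $x$ with $x(c)\ge a\cdot\mathit{Obj}(c)$ for all $c$. By Lemma 4, $a\ge1/k^*$. Apply $\delta$-mixing with $(1-\delta)\beta\ge\beta_\theta$, and put $K=\lceil\beta/a\rceil$. By (2), color $c$ has frequency at least $1-e^{-\beta_\theta\mathit{Obj}(c)}$. This is at least $\mathit{Obj}(c)$, because $t\mapsto1-e^{-\beta_\theta t}$ is concave and fixes $0$ and $\theta$.

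(b) Use Theorem 2 with objective $\theta$ on all nonzero colors and $0$ on color $0$. If $z\in\mathcal L$, then $k^*\le\lceil(\theta+\varepsilon)k\rceil$. Otherwise, $k^*\ge k\ln\frac1{1-\theta+\varepsilon}$. Since $k\ge1/\varepsilon$, the computed number separates these cases when $\varepsilon$ is small enough. ∎

The benchmarks of Jonáš et al. [2025] have $\theta=0.9$, for which $\beta_\theta\approx2.56$.

## Conclusions

For strongly connected colored MDPs, full memoryless profiles attain every constant ratio that a polynomial-time algorithm can guarantee, unless P = PSPACE. Our lower bounds need many agents and colors shared by several vertices. We leave open the approximation threshold for MDPs in which every vertex has its own color.

## Appendix A. Proofs for Section 3

### A.1 A Proof of Theorem 2

#### Constraint games

A *constraint game* $\Phi$ of arity $w$ has variables $1,\dots,n$ with values in $\{\pm1\}$ and a list $\mathcal C$ of constraints. Each constraint is a predicate on exactly $w$ distinct variables, and each variable occurs in some constraint.

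The variables are set in increasing order. A *chance* variable is set uniformly at random. A *choice* variable is set by a player who sees all earlier values. Let $\mathrm{sat}(g)$ be the fraction of constraints satisfied by an assignment $g$, and let $\mathrm{val}(\Phi)$ be the maximal expectation of $\mathrm{sat}$.

We use the characterization of PSPACE by random debate systems [Condon et al., 1997] and the PCP theorem [Arora et al., 1998], with one constraint for each outcome of the verifier's coins.

**Fact 7.** *For every $\mathcal L\in\mathrm{PSPACE}$ and $\tau>0$, there are a constant $w$ and a polynomial-time map from words $z$ to games $\Phi$ of arity $w$ such that $\mathrm{val}(\Phi)=1$ if $z\in\mathcal L$, and $\mathrm{val}(\Phi)\le\tau$ otherwise. If $\mathcal L\in\mathrm{NP}$, no chance variables are needed.*

The cited theorems give this for some constant $\tau<1$. To reduce $\tau$, play $t$ copies of the game one after another, and take as constraints all conjunctions of one constraint from each copy. The new value is $\mathrm{val}(\Phi)^t$.

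#### A direct product test that respects the order of moves

Fix integers $q>m\ge1$. A *type* is a tuple $T\in\mathcal C^q$, and $N=|\mathcal C|^q$ is the number of types. A *table* $F$ gives, for every type $T$, an assignment $F_T$ to the variables occurring in $T$. Different types may disagree on a variable.

Let $F_{<y}$ be the collection of all entries $F_T(x)$ with $x<y$. A random table is *$\eta$-fair* if
$$\mathbb E\,\big|\,\mathbb E[F_T(y)\mid F_{<y}]\,\big|\le\eta$$
for every type $T$ and every chance variable $y$ of $T$.

The *test* makes the following choices, independently of $F$.

1. Draw a uniform $m$-element set $I\subseteq[q]$ and a uniform type $T=(C_1,\dots,C_q)$.
2. For each $i\in[q]$, draw a uniform variable $X_i$ of $C_i$. Write $X_I=(X_i)_{i\in I}$.
3. Draw $T'$ as a fresh sample from the distribution of $T$ given $(I,X_I)$.

The table *passes* if $F_T$ satisfies all constraints of $T$ and $F_T(X_i)=F_{T'}(X_i)$ for all $i\in I$.

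**Lemma 8.** *An $\eta$-fair table passes with probability at most*
$$\mathrm{val}(\Phi)+nN\eta+(w+1)\sqrt{\frac{2^m}{q-m}}+w\sqrt{\frac2{m+1}}.$$

*Proof.* Draw $j$ uniformly from $[q]\setminus I$, and put $J=I\cup\{j\}$ and $A_i=F_T(X_i)$. Let $\mathbb P_0$ denote probability over $(T,X)$ with $F,I,j$ fixed. Define three random variables by evaluating the following at $a=A$:
$$P=\mathbb P_0[A_I=a_I\mid X_I],\qquad P'=\mathbb P_0[A_I=a_I\mid X_J],\qquad P''=\mathbb P_0[A_J=a_J\mid X_J].$$
Let $Z$ indicate that $F_T$ satisfies all constraints of $T$. The probability of passing is $\mathbb E[ZP]$.

*Step 1: decoding an assignment.* For every variable $y$, we choose a type $T^y$ containing $y$ and put $g(y)=F_{T^y}(y)$. If $y$ occurs in $X_I$, let $T^y=T$. Otherwise, let $T^y$ be the type of a fresh sample $(\tilde T,\tilde X)$ from $\mathbb P_0$, conditioned on
$$\tilde X_I=X_I,\qquad\tilde X_j=y,\qquad F_{\tilde T}(X_i)=A_i\ \text{ for all }i\in I\text{ with }X_i<y.$$
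If this event has probability zero, use a fixed type containing $y$. The construction has two properties.

(i) The distribution of $g$ given $(F,I,j,T,X)$ depends only on $(F,I,j,X_I,A_I)$.

(ii) Let $\omega$ consist of $(I,j,T,X)$ and the random seeds of the fresh samples. Then $\omega$ is independent of $F$, and both $T^y$ and $g(1),\dots,g(y-1)$ are functions of $(\omega,F_{<y})$.

By (ii) and fairness, summed over the possible values of $T^y$, every chance variable $y$ satisfies
$$\mathbb E\,\big|\,\mathbb E[g(y)\mid\omega,F_{<y}]\,\big|\le N\eta.$$
Let $v_y$ be the value of the game after the first $y$ variables are set according to $g$. For a choice variable, $v_y\le v_{y-1}$. For a chance variable, $v_y-v_{y-1}$ equals $g(y)$ times a function of $g(1),\dots,g(y-1)$ of absolute value at most $1$. Therefore
$$\mathbb E\,\mathrm{sat}(g)\le\mathrm{val}(\Phi)+nN\eta.\tag{4}$$

*Step 2: one more coordinate says little about $A_I$.* Put $\Delta=\sqrt{2^m/(q-m)}$. Fix $F,I,X_I$, and let $\pi(a)=\mathbb P_0[A_I=a\mid X_I]$ for $a\in\{\pm1\}^I$.

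The constraints $C_i$ with $i\notin I$ are independent. Hence the functions $\mathbb P_0[A_I=a\mid X_I,C_i]-\pi(a)$ are projections of the indicator of $A_I=a$ onto mutually orthogonal subspaces. Their second moments sum to at most $\pi(a)$. Averaging over $j$ and $C_j$, we get
$$\mathbb E\sum_a\big|\,\mathbb P_0[A_I=a\mid X_I,C_j]-\pi(a)\big|\le\sum_a\sqrt{\frac{\pi(a)}{q-m}}\le\Delta.$$
So the joint distribution of $(A_I,C_j)$ is within $\Delta$ of the product of its marginals. The same argument applies to $X_j$ in place of $C_j$. Using (i), we conclude that
$$\mathbb P[g\text{ satisfies }C_j]\le\mathbb E\,\mathrm{sat}(g)+\Delta,\qquad\mathbb E|P-P'|\le\Delta.\tag{5}$$

*Step 3: the decoder predicts $A_j$.* Let $Q_j=\mathbb P[g(X_j)=A_j\mid F,I,j,T,X]$. Fix $F,J,T,X$, so that $j$ is uniform in $J$ and $I=J\setminus\{j\}$. If the variable $X_j$ occurs more than once in $X_J$, then $Q_j=1$. Otherwise,
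$$Q_j=\mathbb P_0\big[A_j=a_j\ \big|\ X_J,\ A_i=a_i\text{ for all }i\in J\text{ with }X_i<X_j\big]\quad\text{at }a=A.$$
The chain rule, applied in increasing order of the variables, gives $P''\le\prod_{j\in J}Q_j$. By telescoping,
$$P''\sum_{j\in J}(1-Q_j)\le\sum_{j\in J}(1-Q_j)\prod_{i\in J,\ i<j}Q_i\le1.$$
Thus $\mathbb E[P''(1-Q_j)]\le1/(m+1)$.

The ratio $P''/P'$ is the conditional probability of the observed value of the binary variable $A_j$ given $(X_J,A_I)$. Hence $\mathbb E[P'/P'']\le2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[P'(1-Q_j)]\le\sqrt{\mathbb E[P'P''(1-Q_j)^2]\cdot\mathbb E[P'/P'']}\le\sqrt{\frac2{m+1}}.\tag{6}$$

*Step 4: conclusion.* If $Z=1$, then either $g$ satisfies $C_j$, or $g$ differs from $F_T$ on a variable of $C_j$. The tuple $(F,I,j,T,X_I,g)$ determines $P$. Given this tuple, $X_j$ is uniform among the $w$ variables of $C_j$, by (i). Therefore
$$\mathbb E[ZP]\le\mathbb P[g\text{ satisfies }C_j]+w\,\mathbb E[P(1-Q_j)].$$
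The lemma follows from (4), (5), and (6). ∎

#### The construction

**Constants.** Given $\varepsilon$ and $\mathcal L$, choose the following, in this order:

- an integer $\kappa\ge2/\varepsilon$ with $(1-1/\kappa)^{\kappa\beta}\ge e^{-\beta}-\varepsilon/3$ for all $\beta\in[0,1/\varepsilon]$;
- $B=\lceil3\kappa/\varepsilon^2\rceil$ and $\tau=\varepsilon/(9\kappa^2B^2)$;
- the arity $w$ given by Fact 7 for $\tau$;
- $m$ and $q$ such that the last two terms in Lemma 8 sum to at most $\tau$;
- an integer $M$ with $3\kappa qw/\sqrt M\le\varepsilon/2$.

Let $\Phi$ be the game computed from $z$.

**Colors.** A nonzero color is a tuple $(I,x,T^1,\dots,T^\kappa,h)$, where

- $I\subseteq[q]$ has $m$ elements, and $T^1,\dots,T^\kappa$ are types;
- $x=(x_i)_{i\in I}$, and $x_i$ is a variable of the $i$-th constraint of every $T^l$;
- $h$ is a function from $\{\pm1\}^I$ to $[\kappa]$.

Number these colors $1,\dots,L$. The number $L$ is polynomial in $|z|$, and $L\ge\kappa$. Put
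$$k=LN,\qquad\Lambda=\big\lceil6nNMqw\,(k/\varepsilon)^2/\tau\big\rceil,\qquad\rho_y=\Lambda^{y-n-1}\quad(0\le y\le n).$$

**States.** A *state* $\sigma$ consists of a type and one *register* for each variable $y$ occurring in that type. Every register has a *direction* in $\{\pm1\}$. A register for a chance variable also has a *level* in $\{0,\dots,M\}$.

The *value* $\sigma(y)$ of a register is its direction, with one exception: a chance register has value $0$ if its level plus its direction lies outside $\{0,\dots,M\}$.

A state is *active* if its values are all nonzero and satisfy all constraints of its type. It *covers* the color $(I,x,T^1,\dots,T^\kappa,h)$ if it is active and, for some $l\in[\kappa]$, its type is $T^l$ and $h(\sigma(x))=l$. Here $\sigma(x)=(\sigma(x_i))_{i\in I}$.

An *action* in $\sigma$ consists of a *request* in $\{\pm1\}$ for every register and, optionally, a *target* state.

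**The MDP.** For every state $\sigma$, there is a path of non-deterministic vertices
$$(\sigma,0)\to(\sigma,1)\to\dots\to(\sigma,L-1).$$
For every action $a$, its last vertex has an edge to a stochastic vertex $(\sigma,L,a)$. The second component of a vertex is its *position*. A vertex at position $c\ge1$ has color $c$ if its state covers $c$. All other vertices have color $0$.

The successor of $(\sigma,L,a)$ is drawn as follows.

1. If $a$ has a target $\sigma^*$, then with probability $\rho_0$ the agent *jumps* to $(\sigma^*,0)$.
2. If there is no jump, the registers *tick* independently, the register for $y$ with probability $\rho_y$. A ticking register first adds its value to its level, if it has a level, and then takes the request as its new direction. The agent moves to $(\sigma',1)$, where $\sigma'$ is the resulting state.

A passage through positions $1,\dots,L$ is a *round*. There are at most $N(2M+2)^{qw}$ states, so the MDP is computable in polynomial time. The jumps make it strongly connected. It has cycles of lengths $L$ and $L+1$, so it is aperiodic.

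#### Proof of (a)

Assume $\mathrm{val}(\Phi)=1$. Fix a deterministic strategy of the player that satisfies all constraints for all values of the chance variables.

Put $H_y=M/\rho_y$. For $t\ge0$, define an assignment $g_t$ as follows. For a chance variable, $g_t(y)=(-1)^{\lfloor t/H_y\rfloor}$. The choice variables are set by the player's strategy. Every $g_t$ satisfies all constraints, and $g_{t+2H_1}=g_t$. Since $H_y$ divides $H_x$ for $x<y$, the value $g_t(y)$ is constant on each interval $[iH_y,(i+1)H_y)$.

In its round $t$, every agent requests $g_t(y)$ for each of its variables $y$ and names no target. This is an FR strategy. Call a register for $y$ *wrong* in round $t$ if its value differs from $g_t(y)$.

*Claim: each register is wrong in an expected long-run fraction of at most $3/\sqrt M$ of the rounds.*

Consider an interval $[iH_y,(i+1)H_y)$ with $i\ge1$. Call a tick *bad* if it ends a round in which the register is wrong. A tick is independent of the past, so the expected number of bad ticks is $\rho_y$ times the expected number of wrong rounds. Since $\rho_yH_y=M$, it suffices to bound the expected number of bad ticks in the interval by $3\sqrt M$.

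For a choice variable, only the first tick can be bad. For a chance variable, assume by symmetry that the request is $+1$ in this interval and $-1$ in the previous one. Let $Y$ and $Y'$ be the numbers of ticks in this interval and the previous one. Both have mean $M$ and variance at most $M$.

If $Y'\ge1$, the previous interval ends with direction $-1$ and level at most $\max\{0,M-Y'+1\}$. The first tick of this interval sets the direction to $+1$ without raising the level. None of the next $\min\{M,Y'-1\}$ ticks is bad. So the number of bad ticks is at most
$$1+|Y-M|+|Y'-M|.$$
If $Y'=0$, this expression exceeds $Y$, so the bound still holds. Its expectation is at most $1+2\sqrt M\le3\sqrt M$, which proves the claim.

Split the $k'$ agents into $\lfloor k'/N\rfloor$ complete groups, each with one agent of every type, and at most one incomplete group. The agents of a group start at the same position, and different groups start at different positions. This is possible because $k'\le LN$.

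Fix a color $c=(I,x,T^1,\dots,T^\kappa,h)$ and a complete group. Suppose that in round $t$, no register of its agents of types $T^1,\dots,T^\kappa$ is wrong. Then the agent of type $T^l$, where $l=h(g_t(x))$, covers $c$. By the claim and the choice of $M$, this happens in an expected long-run fraction of at least $1-\varepsilon/2$ of the rounds.

Different groups reach position $c$ at different times. Since $L\ge2/\varepsilon$, the expected frequency of $c$ is at least
$$\frac{\lfloor k'/N\rfloor}L\Big(1-\frac\varepsilon2\Big)\ge\frac{k'}k-\varepsilon.$$

It remains to check that the profile achieves a vector. The vertices and the round counters modulo $2H_1$ form a finite Markov chain. With positive probability, all registers tick in all of the next $4H_1$ rounds. After that, their contents do not depend on their earlier contents, because $H_y\ge M+1$. Hence only one bottom strongly connected component is reachable, and the limit frequencies are almost surely constant. ∎

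#### Proof of (b)

Assume $\mathrm{val}(\Phi)\le\tau$. Fix a coordinated controller for $k'$ agents achieving $\mu$, and put $\beta=k'/k$. We may assume $\beta\le1/\varepsilon$, since otherwise the claimed bound exceeds $1$.

*Step 1: limit configurations.* An agent is *present* at time $s$ if it is at position $1$. The *configuration* at time $s$ records which agents are present and their states. Color $c\ne0$ is occupied at time $s+c-1$ exactly when the state of some agent present at time $s$ covers $c$. We then say that the configuration covers $c$.

For $\varphi\in\{0,\dots,L-1\}$, average the distributions of the configurations at times $\varphi+tL$ over $t<t'$. Let $t'\to\infty$ along a subsequence on which these averages converge for all $\varphi$, and call the limits $\nu_\varphi$. By (1),
$$\mu(c)=\frac1L\sum_\varphi\nu_\varphi[\text{the configuration covers }c].\tag{7}$$
An agent is present at most once in any $L$ consecutive steps. So, for a uniform $\varphi$, the expected number of present agents under $\nu_\varphi$ is at most $k'/L$.

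*Step 2: chance registers are nearly unbiased.* Fix $\varphi$, a chance variable $y$, and an agent $i$. For a configuration, let $W$ record which agents are present, their types, and their values for all variables smaller than $y$. Let $\xi$ and $\ell$ be the value and the level of agent $i$'s register for $y$. Both are taken to be $0$ if the agent is absent or has no such register. A subscript $t$ refers to time $\varphi+tL$.

In the next $L$ steps after such a time, each agent makes at most one stochastic move. The record $W$ changes only if some agent jumps or a register for a variable smaller than $y$ ticks. Therefore
$$\mathbb P[W_{t+1}\ne W_t]\le2k'qw\,\rho_{y-1}.$$
Unless agent $i$ jumps, $\ell$ changes only by a tick, which adds $\xi_t$ to it. Therefore
$$\big|\,\mathbb E[\ell_{t+1}-\ell_t\mid\text{history up to time }\varphi+tL]-\rho_y\xi_t\,\big|\le(M+1)\rho_0.$$

Let $f$ be any function with $|f|\le1$. We have
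$$f(W_{t+1})\ell_{t+1}-f(W_t)\ell_t=f(W_t)(\ell_{t+1}-\ell_t)+\big(f(W_{t+1})-f(W_t)\big)\ell_{t+1}.$$
The expectation of the right-hand side differs from $\rho_y\mathbb E[f(W_t)\xi_t]$ by at most $6Mk'qw\rho_{y-1}$. The left-hand side telescopes, so its time average tends to $0$. Under $\nu_\varphi$, it follows that $|\mathbb E[f(W)\xi]|\le6Mk'qw/\Lambda$. Taking $f$ to be the sign of $\mathbb E[\xi\mid W]$ gives
$$\mathbb E\,\big|\,\mathbb E[\xi\mid W]\,\big|\le6Mk'qw/\Lambda.\tag{8}$$

*Step 3: a fair table.* Draw a configuration from $\nu_\varphi$. For each type $T$, draw an independent uniform ordering of the agents and select the first present agent of type $T$. Let $F_T$ consist of its values, with each $0$ replaced by an independent uniform sign. If there is no such agent, use independent uniform signs throughout.

For a chance variable $y$, the entries $F_{<y}$ are determined by $W$, the orderings, and the signs drawn for smaller variables. Given these data, the mean of $F_T(y)$ is either $0$ or the quantity $\mathbb E[\xi\mid W]$ of the selected agent. Summing (8) over the agents shows that $F$ is $\eta$-fair for $\eta=6Mk'^2qw/\Lambda$.

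By the choice of $\Lambda$, we have $nN\eta\le\tau$. By Lemma 8, $F$ passes the test with probability at most $3\tau$.

*Step 4: a random color is often missed.* Draw a uniform $\varphi$ and a configuration from $\nu_\varphi$. Independently, draw a color as follows: choose $(I,x)$ like $(I,X_I)$ in the test, choose $T^1,\dots,T^\kappa$ independently from the distribution of $T$ given $(I,X_I)=(I,x)$, and choose $h$ uniformly.

Let $n_l$ be the number of present agents of type $T^l$. Since $T^l$ is uniform, $\mathbb En_l\le k'/(LN)=\beta$. Let $S_l$ be the set of vectors $\sigma(x)$ over the active states $\sigma$ of these agents. We exclude two events, neither of which depends on $h$.

- *Some $n_l$ exceeds $B$.* By Markov's inequality, this has probability at most $\kappa\beta/B\le\varepsilon/3$.
- *All $n_l$ are at most $B$, and $S_l\cap S_{l'}\ne\emptyset$ for some $l\ne l'$.* In this case, the table of Step 3 passes on $(I,x,T^l,T^{l'})$ with conditional probability at least $B^{-2}$. Indeed, if $T^l\ne T^{l'}$, it suffices to select two agreeing active agents, and if $T^l=T^{l'}$, it suffices to select one active agent. So this event has probability at most $3\tau\kappa^2B^2=\varepsilon/3$.

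Outside these events, the sets $S_l$ are pairwise disjoint. The color is missed exactly when $h(a)\ne l$ for all $l$ and all $a\in S_l$. Over the choice of $h$, this has probability at least $(1-1/\kappa)^{\sum_l n_l}$. By Jensen's inequality,
$$\mathbb P[\text{the color is covered}]\le1-(1-1/\kappa)^{\kappa\beta}+\frac{2\varepsilon}3\le1-e^{-\beta}+\varepsilon.$$
By (7), the left-hand side is a weighted average of the numbers $\mu(c)$ with $c\ne0$. One of them therefore obeys the bound. ∎

#### Graphs

If $\mathcal L\in\mathrm{NP}$, take a game without chance variables and put $\rho_0=\dots=\rho_n=1$. Every stochastic vertex then has a single successor and can be declared non-deterministic. The resulting graph is still strongly connected and has cycles of lengths $L$ and $L+1$.

In (a), the agents keep one satisfying assignment in their registers forever. In (b), Step 2 is unnecessary because every table is $0$-fair, and the other steps are unchanged. This completes the proof of Theorem 2. ∎

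### A.2 A Proof of Theorem 3

We may assume $\mathit{Obj}\ne0$. Put $t_0=d|V|^2$. By Wielandt's bound, the $t$-th power of a primitive matrix of order $n$ is positive for all $t\ge(n-1)^2+1$. Hence any two vertices in the same cyclic class are joined by a path of length exactly $t_0$. The uniform strategy follows such a path with probability at least $\alpha=p_{\min}^{t_0}$, where $p_{\min}$ is its least positive transition probability.

**Blocks.** Let $H$ be a multiple of $t_0$, and let $s\in\mathbb Z_d^k$. An *$s$-block* gives each agent $i$ an initial vertex in $V_{s_i}$, and a successor for every non-deterministic vertex and every time $t<H$. Its *vector* assigns to each color the expected fraction of the times $0,\dots,H-1$ at which that color is occupied.

Suppose that an HR profile with initial classes $s$ achieves $\mu$. We claim that $\mu$ is a convex combination of at most $|\gamma|+1$ vectors of $s$-blocks.

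Cut time into windows of length $H$. Agent $i$ begins each window in $V_{s_i}$. Since the agents are independent, the probability that a color is occupied depends only on the distributions of their current vertices.

Within a window, these distributions are preserved if each agent chooses successors according to their conditional distribution given the time and its current vertex [Derman and Strauch, 1966]. Drawing the initial vertices and all these choices in advance expresses the window's vector as a convex combination of block vectors. There are finitely many blocks, so (1) and Carathéodory's theorem prove the claim.

**Realizing blocks.** Conversely, let a finite list of $s$-blocks have average vector $\nu$. We construct an FR profile achieving at least $\nu(c)-kt_0/(\alpha H)$ for every color $c$.

The agents run through the list cyclically. At the start of a block, each agent begins to simulate in its memory a *copy* that follows the block from the prescribed initial vertex. The agent itself plays the uniform strategy and compares its vertex with that of the copy after every $t_0$ steps. Once they coincide, the agent follows the block, and the copy moves together with it.

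The copies are independent and have exactly the distribution prescribed by the block. Each comparison succeeds with conditional probability at least $\alpha$. So the expected number of steps per block in which some agent has not yet joined its copy is at most $kt_0/\alpha$. This gives the bound on the expected frequencies.

From any vertices at the start of the list, all agents have a positive probability of joining any fixed possible runs of their copies at time $t_0$. Hence the finite joint Markov chain has only one reachable bottom strongly connected component, and the frequencies are almost surely constant. The same argument applies if each strategy is used by $b$ agents, and the frequencies can then only increase.

**The algorithm for MDPs.** Put
$$\zeta=(1-r)\min\{\mathit{Obj}(c):\mathit{Obj}(c)>0\},\qquad K=\lceil4(|\gamma|+1)/\zeta\rceil,$$
and let $H$ be the least multiple of $t_0$ with $kt_0/(\alpha H)\le\zeta/4$. Both $H$ and $K$ have polynomial bit length.

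The algorithm guesses $s$ and then guesses $K$ $s$-blocks, one time step at a time. It stores only its counters, the current distribution of each agent, and a running total for each color. Stochastic matrices do not increase $L_1$ distances, so rounding errors in the distributions only add up. Polynomially many bits therefore suffice to compute the average block vector within $\zeta/4$. The algorithm accepts if the computed vector is at least $\mathit{Obj}(c)-\zeta/2$ for every $c$.

On a Yes instance, round the weights of the convex combination above to multiples of $1/K$. This changes each coordinate by at most $\zeta/4$, so some computation accepts.

Conversely, if some computation accepts, realizing its blocks gives a profile for $bk$ agents with all frequencies at least $\mathit{Obj}(c)-\zeta$. This profile satisfies $r\cdot\mathit{Obj}$, so the instance is not a No instance. By Savitch's theorem, $\mathrm{Gap}(b,r)$ is in PSPACE.

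**The algorithm for graphs.** Let $H$ be the least multiple of $t_0$ with $H/(H+t_0)\ge r$. This number is polynomial, and a block can be described by $k$ paths of length $H$. Guess $s$ and at most $|\gamma|+1$ $s$-blocks. Check by linear programming that some rational convex combination of their vectors is at least $\mathit{Obj}$. By the claim on blocks, every Yes instance is accepted.

If the check succeeds, let the agents cycle through the blocks with multiplicities proportional to the weights. After each block, they use exactly $t_0$ steps to reach the initial vertices of the next one. This deterministic periodic profile satisfies $r\cdot\mathit{Obj}$, and it still does so when each strategy is used by $b$ agents. Hence $\mathrm{Gap}(b,r)$ for strongly connected graphs is in NP. ∎
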